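\documentclass[aps,pra,reprint,amsmath,amssymb,nofootinbib]{revtex4-1}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Many independent subsystems can saturate the information bound\\ for continuous entropy production near equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The detailed fluctuation theorem bounds the information of the entropy production at a given mean, and only one distribution, called maximal, attains the bound. We ask whether a system made of independent and identical parts can produce it. On the real line and for sufficiently small mean, we prove that this is possible with any number of parts: the maximal distribution is infinitely divisible. It is then the entropy production of Poissonian channels with local detailed balance, and a limit of arrays of qubit swap engines. On a fixed discrete support containing zero, no such division exists at small mean. For arbitrary mean, we construct an infinitely divisible density that misses the continuous bound by less than $0.016$ nats. Our threshold on the mean is not explicit, and exact saturation above it remains open.
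\end{abstract}
\maketitle

{\bf \emph{Introduction -}} In small systems the entropy production $\Sigma$ fluctuates. Under time symmetric protocols, its distribution obeys the strong detailed fluctuation theorem (DFT),
\begin{equation}
\label{DFT}
P(\Sigma)=e^{\Sigma}P(-\Sigma).
\end{equation}
This symmetry alone restricts the statistics of $\Sigma$ \cite{Merhav,Hasegawa,Timpanaro}. For instance, it yields a thermodynamic uncertainty relation (TUR), which is saturated by a distribution with two outcomes \cite{Timpanaro}.

In the same spirit, Salazar \cite{Salazar} showed that the information $h[\Sigma]=-\int P\ln P\,d\Sigma$ is at most a function $m(\langle\Sigma\rangle)$ of the mean. The deficit is the relative entropy $D(P\|P_M)$ to the maximal distribution with the same mean,
\begin{equation}
\label{maximal}
P_M(\Sigma)=\frac{1}{Z(\lambda)}\exp\Big(\frac{\Sigma}{2}-\lambda\frac{\Sigma}{2}\tanh\frac{\Sigma}{2}\Big),
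\end{equation}
so only $P_M$ saturates the bound. The same holds for Shannon's entropy on a discrete support. The examples of Ref.~\cite{Salazar} point in two directions regarding system size. A levitated nanoparticle moves away from the bound as independent degrees of freedom are added, while compositions of swap engines are proposed as maximal at any size. We shall see that the second example needs a correction.

This raises the question of whether saturation is compatible with being large. Entropy production adds over independent parts. Hence $P_M$ can come from $n$ independent identical parts, for every $n$, only if it is infinitely divisible \cite{Sato}. Moments of the entropy production with independent increments were studied in Ref.~\cite{Delvenne}, but finitely many moments cannot establish this property. The function $e^{-\lambda x\tanh x}$ is known to be an infinitely divisible \emph{characteristic function} \cite{Jurek}, whereas here it is a \emph{density}. For densities there are explicit examples \cite{BKS} and sufficient conditions \cite{Bondesson,Kwasnicki}, and we know of none that covers (\ref{maximal}).

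In this paper, we prove three statements, of which the first is the main result.

(A) \emph{There is $\Sigma_0>0$ such that, on the real line and for $0<\langle\Sigma\rangle\le\Sigma_0$, the distribution $P_M$ is, for every $n$, the law of a sum of $n$ independent identical variables obeying (\ref{DFT}). More precisely,}
\begin{equation}
\label{poisson}
\ln\langle e^{i\chi\Sigma}\rangle=\int_0^\infty\sum_{\pm}\big(e^{\pm i\chi\Delta}-1\big)k(\pm\Delta)\,d\Delta,
\end{equation}
\emph{with positive rates satisfying $k(\Delta)=e^{\Delta}k(-\Delta)$.}

(B) \emph{For every mean $\langle\Sigma\rangle>0$, some infinitely divisible density obeys (\ref{DFT}) and}
\begin{equation}
\label{gap}
m(\langle\Sigma\rangle)-h[\Sigma]\le\frac{(\ln2)^2}{32}<0.016 .
\end{equation}

(C) \emph{Let $s\neq\{0\}$ be a symmetric discrete support containing $0$, with $Z(\lambda)<\infty$ for some $\lambda$. If the mean is positive and below a threshold depending only on $s$, then for no $n\ge2$ is $P_M$ the law of a sum of $n$ independent identical variables obeying (\ref{DFT}).}

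{\bf \emph{Formalism -}} This section proves (A). Put $x=\Sigma/2$ and $\phi(x)=x\tanh x$, so that $P_M\propto e^{x}e^{-\lambda\phi(x)}$. A distribution obeys (\ref{DFT}) exactly when it is $e^x$ times an even measure, and multiplication by $e^x$ respects convolution. It therefore suffices to divide the even density $e^{-\lambda\phi}$. The DFT gives $\langle\Sigma\rangle=2\langle\phi\rangle$ \cite{Merhav,Salazar}, so the mean of $P_M$ decreases from $\infty$ to $0$ as $\lambda$ runs over $(1,\infty)$. We take $\lambda$ large, and write $c,C$ for positive constants independent of $\lambda$ and of the running variables.

Let $S_u(x)=ux-\phi(x)$ and
\begin{equation}
I(u)=\int_{-\infty}^{\infty}e^{\lambda S_u(x)}dx,\qquad J(u)=\oint e^{\lambda S_u(x)}dx .
\end{equation}
The first integral converges for $|\Re u|<1$. The second runs counterclockwise around the pole $i\pi/2$ of $\phi$ and is entire in $u$. We shall prove that
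\begin{equation}
\label{LK}
\ln\frac{I(u)}{I(0)}=2\int_0^\infty(\cosh\lambda uy-1)\,\nu(y)\,dy,\qquad\nu>0 .
\end{equation}
The difficulty is that $\nu(y)$ is exponentially small in $\lambda$, so an expansion around the Gaussian does not reveal its sign. We relate $\nu$ instead to the phase of $J$ on the real axis. As in Langer's theory of metastability \cite{Langer}, the exponentially small part of this phase comes from a second saddle point.

\emph{(i) The saddle point.} We have $\phi''=2(1-\phi)/\cosh^2x$. On $[0,\infty)$, the odd function $\phi'$ thus increases from $0$ to a nondegenerate maximum $u_*=\phi'(x_*)$, where $\phi(x_*)=1$, and then decreases to $1$. Near the pole,
\begin{equation}
\label{pole}
\phi\Big(\frac{i\pi}2+w\Big)=\Big(w+\frac{i\pi}2\Big)\coth w=\frac{i\pi}{2w}+1+O(w).
\end{equation}
Consider the strip $0<\Im x<\pi/2$. The function $\phi'$ is real on its lower edge, has negative imaginary part on its upper edge, and tends to $\pm1$ at its ends. Along a small semicircle below the pole, it makes one large positive turn. By the argument principle, $\phi'(x)=u$ has exactly one root $x(u)$ in the strip, counted with multiplicity, whenever $\Im u>0$.

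This root extends continuously to real $u$. For $|u|\le u_*$, local inversion and uniqueness identify the limit as the root in $[-x_*,x_*]$, and exclude roots in the open strip. For $|u|>u_*$, the boundary values of $\phi'$ keep the limit inside the strip, where it is simple by uniqueness.

We work in the quadrant $Q=\{u=a+iv:\ a,v\ge0\}$. There $\Re x(u)\ge0$, because $\phi'$ is imaginary on the imaginary axis. Define
\begin{equation}
\psi(u)=S_u(x(u)),\qquad d(u)=\Re\psi(u)+\frac{\pi v}{2}.
\end{equation}
Since $\psi'(u)=x(u)$, the function $d$ is nondecreasing in $a$ and in $v$, with $d(0)=0$ and $d(a)>0$ for $a>0$. We also set
\begin{equation}
z=\lambda(u-1),\qquad g(x)=x-\phi(x)=\frac{2x}{e^{2x}+1},
\end{equation}
so that $\lambda S_u=zx+\lambda g$. On the real line, $g$ has a unique maximum $\sigma=d(1)>0$, which is nondegenerate and located at $x_1=x(1)$.

\emph{(ii) A loop through the saddle.} Fix $u\in Q$ and call $x$ \emph{low} if $\Re S_u(x)<\Re\psi(u)$. Two sectors of low points of the strip, the valleys, meet at $x(u)$. When $x(u)$ is real, a sector where $\Re S_u>\Re\psi(u)$, a hill, lies between them in the strip. On the upper edge and near the pole,
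\begin{align}
\label{edge}
\Re S_u(t+i\pi/2)&=at-t\coth t-\tfrac{\pi}{2}v,\\
\label{near}
\Re S_u(w+i\pi/2)&=\tfrac\pi2\Im(1/w)-1-\tfrac{\pi}{2}v+O(w).
\end{align}
The function $at-t\coth t$ equals $-1$ at $t=0$. It is negative if $a\le1$ and increasing if $a>1$. As $d\ge0$, the low points of the upper edge form an interval around the pole. Small semicircles above the pole are also low.

Each valley is joined to the upper edge by a low path in the closed strip. Suppose not, let $V$ be its component among the low points of the closed strip, and fix $x_0\in V$. Let $K$ be the part of $V$ where $\Re S_u\le\Re S_u(x_0)$. From a point of $K$ with large $|\Re x|$, the vertical segment to the upper edge would be low, since the derivative of $\Re S_u$ along it is $\Im\phi'-v\le o(1)$. From a point of $K$ close to the pole, decreasing $\Im(1/w)$ to zero would also give a low path, by (\ref{near}). Thus $K$ is compact and the harmonic function $\Re S_u$ has a minimum on $V$. This minimum cannot be interior. Hopf's lemma excludes the real axis, where the inward derivative is $-v\le0$, and we have a contradiction.

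The two paths end on opposite sides of the pole. Otherwise, closing them along the upper edge would enclose a hill within a curve on which $\Re S_u\le\Re\psi(u)$, against the maximum principle. It follows that the paths do not meet, so for a real saddle the left valley leads to the left side. Closing the paths along the edge and over the pole gives a contour for $J$ that is low except at $x(u)$.

\emph{(iii) The phase of $J$.} After a local adjustment, the same contour serves for nearby $u$. Laplace's method gives
\begin{equation}
\label{laplace}
J(u)=\sqrt{2\pi x'(u)/\lambda}\;e^{\lambda\psi(u)}\,[1+o(1)],
\end{equation}
uniformly on compact subsets of $Q\setminus\{u_*\}$, with the root positive on $[0,u_*)$. The formula is also uniform as $|u|\to\infty$. Indeed, with $\rho=-iu$ and $w=-i\omega\sqrt{\pi/2\rho}$, Eq.~(\ref{pole}) gives
\begin{equation*}
S_u=\frac{i\pi u}{2}+\sqrt{\frac{\pi\rho}{2}}\Big[\omega+\frac1\omega+O(|\rho|^{-1/2})\Big],
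\end{equation*}
and Laplace's method applies on $|\omega|=1$, with large parameter $\lambda|\rho|^{1/2}$ and saddle near $\omega=1$. In this limit,
\begin{equation}
\label{large}
\psi(u)=\frac{i\pi u}2+\sqrt{2\pi\rho}+O(1),\qquad x'(u)\sim c\rho^{-3/2}.
\end{equation}
In particular, $d(u)\ge|u|^{1/2}-C$.

At $u_*$ two saddles merge, and we use the theorem of Chester, Friedman and Ursell \cite{CFU}. A local analytic change of variable gives $S_u=t^3/3+\zeta(u)t+\psi_0(u)$. Here $\zeta$ and $\psi_0$ are analytic and real for real $u$, with $\zeta(u_*)=0$ and $\zeta'(u_*)>0$. Our contour runs from the direction $\arg t=\pi$ to $\arg t=\pi/3$, which selects the Airy function
\begin{equation*}
A(\tau)=\mathrm{Bi}(-\tau)+i\,\mathrm{Ai}(-\tau)=2e^{i\pi/6}\mathrm{Ai}(e^{-i\pi/3}\tau).
\end{equation*}
The theorem states that, uniformly near $u_*$,
\begin{equation}
\label{airy}
J=\lambda^{-1/3}e^{\lambda\psi_0}\big[\alpha A(\lambda^{2/3}\zeta)+O(\lambda^{-1/3})A'(\lambda^{2/3}\zeta)\big],
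\end{equation}
where $\alpha$ is a positive constant up to $O(|u-u_*|+1/\lambda)$. For $\Im\tau\ge0$, $A$ has no zeros and $|A'/A|\le C(1+|\tau|)^{1/2}$. The second term of (\ref{airy}) is therefore a small relative correction in a small fixed neighborhood of $u_*$ in $Q$. By the Wronskian of $\mathrm{Ai}$ and $\mathrm{Bi}$, $\arg A$ increases on the real line. It starts from $0$ at $-\infty$ and equals $\pi/6$ at $\tau=0$.

Hence $J$ has no zeros in $Q$. Let $\theta$ be its continuous argument, with $\theta(0)=0$. We have $\Im\psi(u)=\int_{u_*}^u\Im x>0$ for $u>u_*$, while $\psi_0(u_*)>\sigma$ and $|A(\tau)|\ge\mathrm{Bi}(0)$ for $\tau\le0$. Equations (\ref{laplace})--(\ref{airy}) then give
\begin{equation}
\label{phase}
\begin{aligned}
&\theta>0&&\text{on }[u_*,\infty),\\
&|\theta|<\pi/3,\quad|J|\ge c\lambda^{-1/2}e^{\lambda\sigma}&&\text{on }[1,u_*].
\end{aligned}
\end{equation}

\emph{(iv) A formula for $\nu$.} Moving the line of integration over the pole gives $I=J+R$, where $R$ is the integral along the upper edge. Put $\epsilon=\sigma/10$. For some $\kappa>0$, $R$ continues analytically to the following parts of $Q\cap\{|z|\ge1\}$, with
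\begin{equation}
\label{rem}
e^{\lambda\pi v/2}|R|\le
\begin{cases}
Ce^{-\lambda/4},&a\le1/2,\\
C\lambda,&\Re z\le1,\\
Ce^{\lambda\epsilon},&\Re z\le2\kappa\Im z.
\end{cases}
\end{equation}
The first bound follows from (\ref{edge}), as $at-t\coth t\le-(1+|t|)/4$. For the second, the half line $t<0$ contributes at most $1$. The half line $t>0$ contributes $e^{i\pi z/2}$ times
\begin{equation*}
-\frac1z+\int_0^\infty e^{zt}\big(e^{\lambda g(t+i\pi/2)}-1\big)dt .
\end{equation*}
Here $\Re g\le0$, so the bracket has modulus at most $\min(2,\lambda|g|)$. This also continues $I$ to $\Re z<2$, with the single pole term $-1/z$.

For the third bound, rotate both half lines upward by a small angle $\gamma$. In the sectors swept,
\begin{equation*}
\Re\phi(i\pi/2+w)\ge|\Re w|-\epsilon .
\end{equation*}
By symmetry it is enough to check this for $\Re w>0$. It holds for large $|w|$ because $g\to0$. It holds for bounded $|w|$ and small $\gamma$ by (\ref{pole}), since $\Re(i\coth w)\ge0$ for $0\le\Im w\le\pi/2$, while $w\coth w$ is continuous and exceeds $w$ on the positive axis. The bound follows with $\kappa=\frac13\tan\gamma$.

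By (\ref{laplace}) and (\ref{large}), $e^{\lambda\pi v/2}|J|\ge c\lambda^{-1/2}(1+|u|)^{-3/4}e^{\lambda d(u)}$ in these regions. Hence $R/J\to0$ uniformly there, and $I\neq0$. On the circle $|z|=1$, using $I(\bar u)=\overline{I(u)}$ for the lower half,
\begin{equation*}
I+\frac1z=Ee^{x_1z}[1+o(1)],\qquad E=\sqrt{2\pi x'(1)/\lambda}\,e^{\lambda\sigma}.
\end{equation*}
The maximum principle extends this estimate to the disc. By Rouch\'e's theorem, $I$ has exactly one zero $z_1$ in the disc. It is real, and $z_1=[1+o(1)]/E\ge e^{-\lambda\sigma}$.

Since $I$ is even, $L=\ln I$ is analytic for $|\Re u|<1$. It continues up to the upward contour
\begin{equation}
\mathcal C:\quad\Re z=\max(1,\kappa|\Im z|),
\end{equation}
except for the cut $0\le z\le z_1$. At fixed $\lambda$, Eq.~(\ref{large}) and Cauchy's estimate give $L''=O(|u|^{-3/2})$ between the imaginary axis and $\mathcal C$. We define the even function $\nu$ by
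\begin{equation}
\label{defnu}
y^2\nu(y)=\frac{1}{2\pi i\lambda}\int_{-i\infty}^{i\infty}e^{-\lambda uy}L''(u)\,du .
\end{equation}
For $y>0$, move the contour to $\mathcal C$, leaving a loop around the cut, and integrate by parts twice. Near the cut, $L-\ln(1-z_1/z)$ is analytic. Therefore
\begin{equation}
\label{master}
e^{\lambda y}\nu(y)=\frac{1-e^{-z_1y}}{y}+W(y),
\end{equation}
where $W(y)=(2\pi i)^{-1}\int_{\mathcal C}e^{-zy}L\,dz$. We show that (\ref{master}) is positive in two ranges of $y$.

\emph{(v) The range $0<y\le\frac13\ln\lambda$.} By reflection, $\pi W$ is the imaginary part of the integral over the upper half of $\mathcal C$. There $L=\ln J+\ln(1+R/J)$. Move the first term to the real axis and the second to the line $\Re z=1$. On this line $d\ge\max(\sigma,|u|^{1/2}-C)$, so (\ref{rem}) gives
\begin{equation}
\label{Wsmall}
W(y)=\frac1\pi\int_1^\infty e^{-zy}\,\theta\,dz+O(\lambda^{3}e^{-\lambda\sigma}).
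\end{equation}
In view of (\ref{phase}), we need a lower bound on $\Im J$ for $1+1/\lambda\le u<u_*$.

For such $u$, there is a second real saddle $x_2>x_*$, which is the minimum of $S_u$ on $[x(u),\infty)$. Follow the curve $\mathcal D$ of steepest descent that leaves $x_2$ upward, along which $S_u$ is real and decreasing. It meets no critical point in the open strip. It could return to the real axis only at a saddle, and $S_u(x(u))>S_u(x_2)$. It avoids the imaginary axis, where $\Im S_u>0$, and the right end of the strip, where $\Re S_u\to\infty$. It also avoids the pole, near which $|S_u|\to\infty$ while $\Re S_u$ is bounded below by (\ref{near}). Hence $\mathcal D$ reaches the upper edge at a point $t_u+i\pi/2$ with $t_u>0$. There $\Im S_u=0$ forces $\coth t_u=u$, and so $S_u=0$.

Compute $J$ along the real axis from $-\infty$ to $x_2$, then along $\mathcal D$, and back along the upper edge, passing over the pole. The first piece is real. By (\ref{edge}), the last has modulus at most $1+t_u\le C\ln\lambda$. Writing $\eta=\Im x$ and integrating by parts on $\mathcal D$, we find
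\begin{equation}
\label{imJ}
\Im J\ge\int_{\mathcal D}\eta\;d\big(-e^{\lambda S_u}\big)-C\ln\lambda .
\end{equation}
The integral is nonnegative. With (\ref{phase}), this shows that the negative part of $\theta$ contributes only $O(\lambda^3e^{-\lambda\sigma})$ to (\ref{Wsmall}).

Now consider the window $\lambda^{1/4}\le z\le\lambda^{1/4}+1$. From $u-1=-g'(x_2)\sim4x_2e^{-2x_2}$ we get $x_2\ge\frac38\ln\lambda$ and $S_u(x_2)\to0$. Also $\lambda S_u(x_2)\ge zx_2$. We claim that
\begin{equation}
\label{flat}
S_u(x_2)-S_u(t+i\eta)\le C\eta^2\quad\text{on }\mathcal D .
\end{equation}
Only small $\eta$ needs an argument. Then $\Im S_u=0$ gives $\phi'(t)=u+O(\eta^2)$, so $t\ge x_1/2$. Hence $S_u(t)\ge\min[g(x_1/2),S_u(x_2)]=S_u(x_2)$, and (\ref{flat}) follows from $\Re S_u(t+i\eta)=S_u(t)+O(\eta^2)$.

By (\ref{flat}), $\eta\ge c\lambda^{-1/2}$ wherever $S_u\le S_u(x_2)-1/\lambda$. Thus (\ref{imJ}) gives $\Im J\ge c\lambda^{-1/2}\lambda^{3z/8}$, while (\ref{laplace}) gives $|J|\le C\lambda^{-1/2}e^{\lambda\sigma+x_*z}$. Throughout the window,
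\begin{equation*}
e^{-zy}\theta\ge c\,e^{-\lambda\sigma}\big(\lambda^{1/24}e^{-x_*}\big)^{z}\ge e^{\lambda^{1/4}-\lambda\sigma}.
\end{equation*}
This exceeds all the error terms, so $W(y)>0$.

\emph{(vi) The range $y\ge\frac13\ln\lambda$.} The first term of (\ref{master}) is at least $z_1e^{-z_1y}\ge e^{-y-\lambda\sigma}$. We may therefore neglect terms of size $O(e^{-y-3\lambda\sigma/2})$. Since $y\to\infty$ with $\lambda$, these include every integral of $e^{-zy}O(e^{C|z|})$ over a ray or an arc on which $|z|\ge c\lambda$ and $\Re z\ge c|z|$. We call such integrals \emph{distant}.

Fix $X>x_1$ so large that $|g(X+w)|\le\epsilon$ for $|\arg w|\le\gamma$. Split $I=I_0(z)+I_1(z)$ into the integrals over $x<X$ and $x>X$. For a small fixed $r\in(0,1)$, Laplace's method shows that $I_0$ obeys (\ref{laplace}) in the disc $|z|\le r\lambda$. Consequently,
\begin{equation}
\label{Phi}
\Phi(z):=\frac{I_0(0)\,e^{x_1z}}{I_0(z)}=\sum_{j\ge0}\Phi_jz^j,\qquad|\Phi|\le Ce^{C|z|^2/\lambda},
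\end{equation}
in that disc, with $\Phi_0=1$. Cauchy's estimate on $|z|=\sqrt{j\lambda}$ gives a constant $C_0$ such that
\begin{equation}
\label{coef}
|\Phi_j|\le C_0^j(j\lambda)^{-j/2},\qquad1\le j\le\ell:=\lfloor r^2\lambda\rfloor .
\end{equation}

Let $G=e^{\lambda g}-1$. On $\mathcal C$ we have $|I_1|\le C\lambda e^{\lambda\epsilon+X\Re z}$. On the rays this follows by rotating the half line $x>X$ by $\pm\gamma$. On the vertical segment it follows from $I_1=-e^{zX}/z+\int_X^\infty e^{zx}G\,dx$. As $\mathcal C$ passes to the right of $z=0$, Laplace inversion gives
\begin{equation}
\label{invert}
\frac{1}{2\pi i}\int_{\mathcal C}e^{-z\xi}I_1(z)\,dz=G(\xi),\qquad\xi>X .
\end{equation}

Take a small fixed $\delta<r/2$. The part of $W$ with $|z|>\delta\lambda$ is distant. On the remaining part, $|I_1/I_0|\le e^{-\lambda(\sigma-2\epsilon)}$, so we may replace $L$ by $\ln I_0+I_1/I_0$. The integral of $\ln I_0$ can be moved to the right arc of $|z|=\delta\lambda$, where it is distant. In the other term, replace $\Phi$ by its Taylor polynomial of degree $\ell$. The difference is at most $Ce^{Cr^2\lambda}(\delta/r)^\ell\le e^{-\lambda\sigma}$ if $\delta$ is small enough, so its effect is negligible. By (\ref{coef}) the polynomial is bounded by $e^{C_0|z|}$, and restoring the whole contour adds only a distant integral. Differentiating (\ref{invert}), we obtain, up to negligible terms,
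\begin{equation}
\label{Wlarge}
W(y)\simeq\frac{1}{I_0(0)}\sum_{j=0}^{\ell}(-1)^j\Phi_j\,G^{(j)}(\xi),\qquad\xi=y+x_1 .
\end{equation}

To bound the derivatives, use the circle $|w|=\varrho:=6C_0\sqrt{j/\lambda}$, whose radius is bounded. On it, $|g(\xi+w)|\le(1+C\varrho)g(\xi)$. The inequality $e^{t(1+b)}-1\le(1+b)e^{tb}(e^t-1)$, valid for $t,b\ge0$, gives
\begin{equation*}
|G(\xi+w)|\le e^{C\varrho[1+\lambda g(\xi)]}G(\xi)\le2^jG(\xi),
\end{equation*}
because $\lambda g(\xi)\le C\lambda^{1/3}\ln\lambda=o(\sqrt\lambda)$. Cauchy's estimate and (\ref{coef}) now yield $|\Phi_jG^{(j)}(\xi)|\le3^{-j}G(\xi)$. The sum in (\ref{Wlarge}) is thus at least $G(\xi)/2>0$.

We have shown that $\nu(y)>0$ for all $y>0$, once $\lambda$ exceeds some $\lambda_0>1$. A nonnegative Fourier transform of a continuous integrable function is integrable. We may therefore invert (\ref{defnu}) and integrate twice, which gives (\ref{LK}) for imaginary $u$. This is a L\'evy--Khintchine formula, and it extends to $|\Re u|<1$ because the exponential moments are finite there (Ref.~\cite{Sato}, Theorem 25.17). Subtracting its values at $\lambda u=1+2i\chi$ and $\lambda u=1$ gives (\ref{poisson}), with
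\begin{equation}
k(\Delta)=\tfrac12\,e^{\Delta/2}\,\nu(|\Delta|/2).
\end{equation}
Replacing $\nu$ by $\nu/n$ gives the $n$ identical parts, each obeying (\ref{DFT}). This proves (A).

{\bf \emph{Application to arbitrary means -}} For (B), let $\lambda>1$ be arbitrary, $p=1/(1+e^{-\Sigma})$ and $q=1-p$. Then $e^{-\lambda\phi}=(pq)^{\lambda/2}p^{-\lambda p}q^{-\lambda q}$. Stirling's formula suggests the companion density
\begin{equation}
\label{PG}
P_\Gamma(\Sigma)\propto\frac{e^{\Sigma/2}\,(pq)^{\lambda/2}}{\Gamma(\lambda p+\frac12)\,\Gamma(\lambda q+\frac12)},
\end{equation}
which obeys (\ref{DFT}). We show that it is infinitely divisible. Up to a constant, the reciprocal of its denominator is the increasing product
\begin{equation*}
\prod_{j\ge0}\frac{(j+\frac12+\lambda p)(j+\frac12+\lambda q)}{(j+\frac12)(j+\frac12+\lambda)}.
\end{equation*}
Infinite divisibility survives weak limits, so it suffices to treat the partial products. Each linear factor is proportional to some $p+c_iq$ with $0<c_i\ne1$. For $\Lambda>1$ and $0<\Re\tau<\Lambda$, Euler's beta integral gives
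\begin{equation*}
\int p^\tau q^{\Lambda-\tau}\prod_{i=1}^{l}(p+c_iq)\,d\Sigma=\frac{\Gamma(\tau)\Gamma(\Lambda-\tau)}{\Gamma(\Lambda+l)}\,T_l^\Lambda(\tau).
\end{equation*}
Here $T_l^\Lambda$ is a polynomial of degree $l$, with $T_0^\Lambda=1$ and
\begin{equation*}
T_l^\Lambda(\tau)=\tau\,T_{l-1}^{\Lambda+1}(\tau+1)+c_l(\Lambda-\tau)\,T_{l-1}^{\Lambda+1}(\tau).
\end{equation*}

Its zeros are real, lie outside $[0,\Lambda]$, and are more than $1$ apart. We use an interlacing induction of the kind familiar for finite difference operators \cite{Branden}. If $\tau_i$ are the zeros of $T_{l-1}^{\Lambda+1}$, the $l$ intervals $[0,\Lambda]$ and $[\tau_i-1,\tau_i]$ are disjoint. The function
\begin{equation*}
\frac{\tau}{\tau-\Lambda}\prod_i\frac{\tau-\tau_i+1}{\tau-\tau_i}
\end{equation*}
runs from $+\infty$ to $0$ across each of the $l$ gaps between them. One gap passes through infinity, where the value is $1\ne c_l$. So the function equals $c_l$ at a finite point of every gap. These points are all the zeros of $T_l^\Lambda$, which completes the induction.

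For a partial product with $l$ pairs of factors and $\Lambda=\lambda$, the zeros are symmetric. They are $\lambda/2\pm\zeta_j$, with $\zeta_j>j+\lambda/2$ for $0\le j<l$. The corresponding even density has characteristic function
\begin{equation*}
\prod_{j<l}\Big(1+\frac{\chi^2}{\zeta_j^2}\Big)\prod_{j\ge0}\Big(1+\frac{\chi^2}{(j+\lambda/2)^2}\Big)^{-1}.
\end{equation*}
Its L\'evy density, $|\Delta|^{-1}\big(\sum_{j\ge0}e^{-(j+\lambda/2)|\Delta|}-\sum_{j<l}e^{-\zeta_j|\Delta|}\big)$, is positive, as required. The case $l=0$ is classical \cite{BKS}.

To compare (\ref{PG}) with (\ref{maximal}), use Binet's formula in the form $\Gamma(t+\frac12)=\sqrt{2\pi}\,t^te^{-t-\mu(t)}$, where
\begin{equation*}
\mu(t)=\int_0^\infty e^{-tw}\Big(\frac1w-\frac{1}{2\sinh(w/2)}\Big)\frac{dw}{w}
\end{equation*}
is positive, decreasing and convex, with $\mu(0)=\frac12\ln2$. At equal $\lambda$, we have $P_\Gamma\propto P_Me^{B}$ with $B=\mu(\lambda p)+\mu(\lambda q)$. By convexity, $B$ lies between $2\mu(\lambda/2)$ and $\mu(0)+\mu(\lambda)$, an interval of length at most $\frac12\ln2$. If $\mathrm{var}_t$ denotes the variance under the normalized density $P_Me^{tB}$, then
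\begin{equation}
\label{KL}
D(P_\Gamma\|P_M)=\int_0^1t\,\mathrm{var}_t(B)\,dt\le\frac{(\ln2)^2}{32}.
\end{equation}

Let $P_M'$ be the maximal distribution with the same mean as $P_\Gamma$. Since $\ln(P_M'/P_M)$ is affine in $\phi$, and $\langle\phi\rangle$ is fixed by the mean,
\begin{equation*}
D(P_\Gamma\|P_M)=D(P_\Gamma\|P_M')+D(P_M'\|P_M).
\end{equation*}
The first term on the right is $m-h$ for $P_\Gamma$, so (\ref{gap}) follows. Finally, the mean $2\langle\phi\rangle$ of $P_\Gamma$ is continuous in $\lambda$ and within a factor $\sqrt2$ of the mean of $P_M$. It therefore takes every positive value, which proves (B).

{\bf \emph{Application to discrete supports -}} Let $s$ be as in (C). An example is the lattice of outcomes of a bosonic mode \cite{Salazar}. Finiteness of $Z$ makes $s$ locally finite, so it has a smallest positive element $\Delta$. Small mean again corresponds to $\lambda\to\infty$. Let $f\propto e^{-\Sigma/2}P_M$ be the normalized even distribution and put $\varepsilon=f(\Delta)$. By dominated convergence, $\varepsilon\to0$ and $1-f(0)=[2+o(1)]\varepsilon$.

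Suppose that $P_M$ splits into $n\ge2$ identical parts. Then $f$ is the law of a sum of $n$ independent variables with an even distribution $F$. The following estimates are uniform in $n$. Convolution cannot increase the largest atom, so $F$ has an atom heavier than $1/2$, which by symmetry is at $0$. If some summand is nonzero, reversing the sign of the first such summand changes the sum and preserves the probability. Hence $1-F(0)^n\le2[1-f(0)]$, and $n[1-F(0)]=O(\varepsilon)$.

Two or more summands are then nonzero with probability $O(\varepsilon^2)$, so $nF(\Delta)\ge[1-o(1)]\varepsilon$. It follows that
\begin{equation*}
f(2\Delta)\ge\binom n2F(\Delta)^2F(0)^{n-2}\ge\Big[\frac14-o(1)\Big]\varepsilon^2 .
\end{equation*}
On the other hand, whether or not $2\Delta\in s$, Eq.~(\ref{maximal}) gives
\begin{equation*}
\frac{f(2\Delta)f(0)}{\varepsilon^2}\le e^{-\lambda\Delta[\tanh\Delta-\tanh(\Delta/2)]}\to0 .
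\end{equation*}
This contradiction proves (C).

{\bf \emph{Application to swap engines -}} A swap engine \cite{Campisi,Timpanaro} exchanges the states of two thermal qubits, with energies $\pm\epsilon_A$ and $\pm\epsilon_B$ and inverse temperatures $\beta_1$ and $\beta_2$. Its outcomes are $0$ and $\pm\Delta$, with $\Delta=2(\beta_2\epsilon_B-\beta_1\epsilon_A)$. Up to a common normalization,
\begin{equation}
\label{swap}
P(\pm\Delta)=e^{\pm\Delta/2},\qquad P(0)=2\cosh(\beta_1\epsilon_A+\beta_2\epsilon_B).
\end{equation}
Reference~\cite{Salazar} gives the outcome $0$ the weight $1$, although two initial states contribute to it. With (\ref{swap}), its double engine with outcomes $\{0,\pm b,\pm2b,\pm3b,\pm5b\}$ is not maximal. Indeed, $e^{-\Sigma/2}P(\Sigma)$ has the same value at $b$ and $5b$, which forces $\lambda=0$, but it is at least four times larger at $0$.

Result (A) recovers the connection for large arrays. At fixed $\Delta$, raising both gaps gives $P(\Delta)$ any sufficiently small value. The sum of $n$ engines with $P(\Delta)=k_0/n$ converges to a pair of Poisson channels with jumps $\pm\Delta$ and rates $k_0$ and $k_0e^{-\Delta}$. Equation (\ref{poisson}) is a limit of finite sums of such pairs. Hence, for $\langle\Sigma\rangle\le\Sigma_0$, the continuous maximal distribution is a limit in distribution of finite arrays of independent swap engines.

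{\bf \emph{Other applications -}} Equation (\ref{poisson}) describes a process with stationary independent increments and local detailed balance, observed for unit time. For small mean, the bound is thus saturated by a steady state without memory. The total jump rate is infinite, because $P_M$ has no atom. At no value of the mean can a saturating system contain an independent Gaussian part. Its density would then be entire, whereas (\ref{maximal}) is singular at $\Sigma=i\pi$.

In probability theory, Jacob, Knopova, Landwehr and Schilling \cite{Jacob} introduced the class of infinitely divisible densities whose normalized Fourier transform is again such a density. Together with Ref.~\cite{Jurek}, Eq.~(\ref{LK}) places the normalized density $e^{-\lambda x\tanh x}$ in this class for all large $\lambda$.

{\bf \emph{Conclusions -}} We asked whether independent identical parts can saturate the information bound for the entropy production. At small mean, the answer depends on the support. On the real line, any number of parts will do. On a fixed discrete support containing zero, even two are impossible.

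Our proof of (A) is asymptotic and gives no useful value of $\Sigma_0$. We expect the continuous maximal distribution to be infinitely divisible for every $\lambda>1$, but we have not proved this. By (B), restricting to infinitely divisible distributions lowers the bound by less than $0.016$ nats at any mean.

\begin{thebibliography}{99}
\bibitem{Merhav} N. Merhav and Y. Kafri, J. Stat. Mech. (2010) P12022.
\bibitem{Hasegawa} Y. Hasegawa and T. Van Vu, Phys. Rev. Lett. \textbf{123}, 110602 (2019).
\bibitem{Timpanaro} A. M. Timpanaro, G. Guarnieri, J. Goold, and G. T. Landi, Phys. Rev. Lett. \textbf{123}, 090604 (2019).
\bibitem{Salazar} D. S. P. Salazar, \emph{Information bound for entropy production from the detailed fluctuation theorem}, arXiv:2010.04835.
\bibitem{Sato} K. Sato, \emph{L\'evy Processes and Infinitely Divisible Distributions} (Cambridge University Press, 1999).
\bibitem{Delvenne} J.-C. Delvenne and L. Van Brandt, \emph{Moments of entropy production in dissipative devices}, Phys. Rev. Lett. \textbf{134} (2025).
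\bibitem{Jurek} Z. J. Jurek and M. Yor, \emph{Selfdecomposable laws associated with hyperbolic functions}, arXiv:1009.3542.
\bibitem{BKS} O. Barndorff-Nielsen, J. Kent, and M. S{\o}rensen, Int. Stat. Rev. \textbf{50}, 145 (1982).
\bibitem{Bondesson} L. Bondesson, Ann. Probab. \textbf{7}, 965 (1979).
\bibitem{Kwasnicki} M. Kwa\'snicki, Trans. Amer. Math. Soc. \textbf{373}, 2255 (2020).
\bibitem{Langer} J. S. Langer, Ann. Phys. (N.Y.) \textbf{41}, 108 (1967).
\bibitem{CFU} C. Chester, B. Friedman, and F. Ursell, Proc. Cambridge Philos. Soc. \textbf{53}, 599 (1957).
\bibitem{Branden} P. Br\"and\'en, I. Krasikov, and B. Shapiro, Proc. Amer. Math. Soc. \textbf{144}, 4831 (2016).
\bibitem{Campisi} M. Campisi, J. Pekola, and R. Fazio, New J. Phys. \textbf{17}, 035012 (2015).
\bibitem{Jacob} N. Jacob, V. Knopova, S. Landwehr, and R. L. Schilling, \emph{A geometric interpretation of the transition density of a symmetric L\'evy process}, arXiv:1105.5016.
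\end{thebibliography}
\end{document}
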